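# A short convergence proof for coordinate minimization with Givens rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Givens rotations give a cheap form of coordinate descent on the orthogonal matrices. Shalit and Chechik derive its convergence from the general theory of line-search methods on manifolds. Here we give a direct proof from one telescoping sum and one compactness argument. It needs only a differentiable objective, and the same sum gives the $O(1/T)$ rate when the directional derivatives are Lipschitz. Some clauses of the original statements are false as printed. We prove corrected versions, including an exact criterion for asymptotic stability, and show that each correction is necessary.

## 1 Introduction

Sparse PCA and orthogonal tensor decomposition both lead to minimizing a function of an orthogonal matrix. Shalit and Chechik (2013) proposed to do this by repeatedly picking two columns at random and rotating them through the best angle. Their main theorem says that the iterates accumulate only at critical points and that, when these are isolated, the stable ones are the local minima. A companion theorem gives a rate.

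Their proof compares the exact step with an Armijo step, asserts that the search directions are gradient-related, and then invokes four results of Absil et al. (2008, Sections 4.3–4.4). This machinery fits the algorithm poorly. A sampled partial derivative can be tiny while the gradient is large, and an exact step can be long even at a local minimum.

Later analyses of randomized coordinate methods on manifolds work under Lipschitz-type smoothness (Gutman and Ho-Nguyen, 2019; Massart and Abrol, 2021; Yuan, 2023; Han et al., 2024). Xu (2026, Theorem 4.6) gives a brief argument for exact Givens steps in least squares. It takes for granted that every pair is processed along a subsequence tending to a given limit point, which visiting every pair infinitely often does not by itself ensure. That theorem does not address stability.

In this paper we track the total decrease available from all the coordinates. Its sum along the iterates is finite, which gives both criticality and the rate. Stability then follows by taking a limit of steps that escape from a small ball. The proof uses no Armijo rule, gradient-related sequence, martingale convergence theorem or capture theorem, and it quotes no result from optimization.

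The ingredients have Euclidean precedents. Passing to the limit in the best available decrease is the argument of Chen et al. (2012) for greedy block selection. Its randomized form, through supermartingale convergence, is in Razaviyayn (2014), and is the closest precedent for our Lemma 1; see also Yang et al. (2019). Trapping the iterates in a sublevel set is Lyapunov's idea, as in the capture theorem of Bertsekas (1999). The rate calculation is that of Patrascu and Necoara (2015), which Shalit and Chechik also follow. Our contribution is to reduce the whole theorem to these elementary steps and to find the exact stability condition.

Section 2 describes the algorithm. Section 3 states the theorems and lists the corrections, and Section 4 examines stability in the two original applications. The proofs are in Appendix A, which does not depend on the counterexamples in Appendix B.

## 2 Coordinate minimization over orthogonal matrices

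Throughout, $d\ge2$, $\mathcal O_d$ is the compact manifold of $d\times d$ orthogonal matrices, and $f:\mathcal O_d\to\mathbb R$ is differentiable with minimum value $f_{\min}$.

### 2.1 Givens rotations and the gradient

For each of the $N=d(d-1)/2$ pairs $i<j$, put $H_{ij}=e_ie_j^T-e_je_i^T$. The Givens rotation $G(i,j,\theta)=\exp(\theta H_{ij})$ is $2\pi$-periodic in $\theta$. Write

$$\nabla_{ij}f(U)=\frac{d}{d\theta}f\big(UG(i,j,\theta)\big)\Big|_{\theta=0},\qquad \|\nabla f(U)\|^2=2\sum_{i<j}\big(\nabla_{ij}f(U)\big)^2 .$$

The norm is the one used by Shalit and Chechik. The matrices $UH_{ij}$ form a basis of the tangent space at $U$, so $U$ is critical exactly when all the $\nabla_{ij}f(U)$ vanish.

### 2.2 The algorithm

We allow a bound $r\in(0,\pi]$ on the angle, since this costs nothing in the proof. **The original algorithm is the case $r=\pi$.**

> **Algorithm 1.** Given $U_0\in\mathcal O_d$, repeat for $t=0,1,\dots$:
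>
> 1. Draw a pair $i<j$ uniformly, independently of the past.
> 2. Choose $\theta\in[-r,r]$ minimizing $f(U_tG(i,j,\theta))$.
> 3. Set $U_{t+1}=U_tG(i,j,\theta)$.

Ties may be broken by any rule depending on the history. The values $f(U_t)$ never increase, because $\theta=0$ is allowed. The possible rotations form the compact set

$$\mathcal G=\{G(i,j,\theta): i<j,\ |\theta|\le r\}.$$

## 3 Convergence, stability and rate

**Definition 1.** A point $U_*$ is *asymptotically stable* if $U_t\to U_*$ almost surely for every $U_0$ in some neighborhood of $U_*$, however ties are broken.

**Definition 2.** A point $U_*$ is a *strict coordinate minimum* if $f(U_*G)>f(U_*)$ for all $G\in\mathcal G\setminus\{I\}$.

**Theorem 1 (Convergence and stability).**

1. Almost surely, every accumulation point of $(U_t)$ is critical. If $\nabla f$ is continuous, then $\|\nabla f(U_t)\|\to0$ almost surely.
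2. An isolated critical point $U_*$ is asymptotically stable if and only if it is both a local minimum and a strict coordinate minimum. For all sufficiently small $r$, depending on $f$ and $U_*$, it is asymptotically stable if and only if it is a local minimum.

**Theorem 2 (Rate).** Let $r=\pi$, and suppose that each function $\theta\mapsto f(UG(i,j,\theta))$ has an $L$-Lipschitz derivative, with $L>0$. Then

$$\min_{0\le t\le T}\mathbb E\|\nabla f(U_t)\|^2\le\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(U_t)\|^2\le\frac{2Ld(d-1)\,\big(f(U_0)-f_{\min}\big)}{T+1}.$$

These statements differ from Theorems 1 and 2 of Shalit and Chechik (2013) in the following ways. In each case the printed version is false.

- **Convergence is almost sure.** It cannot hold for every run, since a run may draw the same pair forever.
- **The limit $\|\nabla f(U_t)\|\to0$ needs a continuous gradient** (Example 2). Criticality of the accumulation points holds for every differentiable $f$, as originally claimed.
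- **For $r=\pi$, a local minimum need not be stable** (Example 1). Theorem 1 identifies exactly which ones are, and recovers the printed equivalence when the angle is restricted.
- **The rate bounds a minimum over $t$.** The original statement has a maximum, although its proof ends with a minimum. With a maximum, letting $T\to\infty$ would force $\nabla f(U_0)=0$.
- **The constant is $2d(d-1)$ in place of $d^2$,** and this is optimal (Example 3). The difference is one of normalization. Without the factor $2$ in the definition of $\|\nabla f\|^2$, our constant becomes $d(d-1)<d^2$.

## 4 Sparse PCA and tensor decomposition

Definition 2 matters in both applications for which the algorithm was designed. In each, $f=-F$ for a function $F$ to be maximized.

### 4.1 Sparse PCA

The objective $F(U)=\sum_{k,l}[\,|(AU)_{kl}|-\gamma]_+^2$ is continuously differentiable, so all of Theorem 1(1) applies. It is unchanged by permuting or negating columns, and hence has period $\pi/2$ along each coordinate circle. For $r=\pi$ there is therefore no strict coordinate minimum: a tie can always move the iterate to an equivalent matrix. Taking $r=\pi/4$ excludes these quarter-turns and still optimizes exactly over the whole circle.

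### 4.2 Orthogonal tensor decomposition

For the tensor $\sum_a\lambda_a e_a\otimes e_a\otimes e_a$ with all $\lambda_a>0$, the objective satisfies

$$F(U)=\sum_{a,i}\lambda_aU_{ai}^3\le\sum_{a,i}\lambda_aU_{ai}^2=\sum_a\lambda_a .$$

Equality means that every entry is $0$ or $1$, so the global maximizers are the permutation matrices. There can be other local maxima, and the algorithm can leave them.

**Example 1 (An unstable local minimum).** Take $d=2$, $r=\pi$ and $\lambda=(2,1)$. With $c=\cos\alpha$ and $s=\sin\alpha$, the values on the two circles making up $\mathcal O_2$ are

$$F\begin{pmatrix}c&-s\\ s&c\end{pmatrix}=3c^3-s^3,\qquad F\begin{pmatrix}c&s\\ s&-c\end{pmatrix}=c^3+3s^3 .$$

Both are nonconstant trigonometric polynomials, so the critical points are isolated. The second equals $1-\frac32\alpha^2+O(\alpha^3)$, so $\operatorname{diag}(1,-1)$ is a nondegenerate local minimum of $f=-F$, with value $-1$. From anywhere on that circle, one step reaches the value $-3$. Hence this local minimum is not stable.

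## 5 Conclusion

Convergence of Givens coordinate minimization follows from the summability of the available decrease. An isolated critical point is stable exactly when it is a local minimum and every nontrivial allowed rotation increases the objective. The proofs use little about orthogonal matrices beyond compactness and coordinate curves whose velocities span the tangent space, so we expect them to be useful on other compact groups.

## References

- P.-A. Absil, R. Mahony and R. Sepulchre. *Optimization Algorithms on Matrix Manifolds.* Princeton University Press, 2008.
- D. P. Bertsekas. *Nonlinear Programming*, 2nd edition. Athena Scientific, 1999.
- B. Chen, S. He, Z. Li and S. Zhang. Maximum block improvement and polynomial optimization. *SIAM Journal on Optimization* 22, 2012.
- D. H. Gutman and N. Ho-Nguyen. Coordinate descent without coordinates: tangent subspace descent on Riemannian manifolds. arXiv:1912.10627, 2019.
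- A. Han, P. Jawanpuria and B. Mishra. Riemannian coordinate descent algorithms on matrix manifolds. arXiv:2406.02225, 2024.
- E. Massart and V. Abrol. Coordinate descent on the orthogonal group for recurrent neural network training. arXiv:2108.00051, 2021.
- A. Patrascu and I. Necoara. Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization. *Journal of Global Optimization* 61, 2015.
- M. Razaviyayn. *Successive Convex Approximation: Analysis and Applications.* PhD thesis, University of Minnesota, 2014.
- U. Shalit and G. Chechik. Efficient coordinate-descent for orthogonal matrices through Givens rotations. arXiv:1312.0624, 2013.
- X. Xu. Givens rotations for Stiefel manifold optimization. arXiv:2612.00854, 2026.
- Y. Yang, M. Pesavento, Z.-Q. Luo and B. Ottersten. Inexact block coordinate descent algorithms for nonsmooth nonconvex optimization. arXiv:1905.04211, 2019.
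- G. Yuan. A block coordinate descent method for nonsmooth composite optimization under orthogonality constraints. arXiv:2304.03641, 2023.

## Appendix A. Proofs for Section 3

Define the total available decrease at $U$ by

$$D(U)=\sum_{i<j}\Big(f(U)-\min_{|\theta|\le r}f\big(UG(i,j,\theta)\big)\Big).$$

Each summand is nonnegative.

**Lemma 1.** $\ \mathbb E\sum_{t=0}^\infty D(U_t)\le N\big(f(U_0)-f_{\min}\big)$.

*Proof.* Step $t$ lowers $f$ by one of the $N$ summands of $D(U_t)$, chosen uniformly. Hence $\mathbb E D(U_t)=N\,\mathbb E[f(U_t)-f(U_{t+1})]$. Sum over $t$. ∎

### Proof of Theorem 1

**(1)** By Lemma 1, almost surely $\sum_tD(U_t)<\infty$, and so $D(U_t)\to0$. Fix such a run and an accumulation point $U$. For every $G\in\mathcal G$ we have

$$f(U_t)-f(U_tG)\le D(U_t),$$

and passing to the limit gives $f(U)\le f(UG)$. Thus $\theta=0$ minimizes each $f(UG(i,j,\theta))$ on $[-r,r]$, and $U$ is critical. If $\nabla f$ is continuous, then for each $\varepsilon>0$ the set $\{\|\nabla f\|\ge\varepsilon\}$ is compact and contains no accumulation point. It is therefore visited only finitely often.

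**(2) Sufficiency.** Let the isolated critical point $U_*$ be a local minimum. Choose an open neighborhood on which $f\ge f(U_*)$ and which contains no other critical point. Inside it take a closed ball $B$ about $U_*$. Then $U_*$ is the only minimizer of $f$ on $B$, since another would also be a local minimum, hence critical. For small $r$ we have $U_*\mathcal G\subset B$, so in that case $U_*$ is automatically a strict coordinate minimum.

Now let $r$ be arbitrary and suppose that $U_*$ is a strict coordinate minimum. We claim that one of the neighborhoods

$$V_n=\{U\in B: f(U)<f(U_*)+1/n\}$$

cannot be left by a step of the algorithm. Otherwise, since steps never increase $f$, there are $W_n\in V_n$ and $G_n\in\mathcal G$ with

$$f(W_nG_n)\le f(W_n),\qquad W_nG_n\notin B .$$

Since $U_*$ is the only minimizer on the compact set $B$, we have $W_n\to U_*$. Along a subsequence $G_n\to G\in\mathcal G$. Then $f(U_*G)\le f(U_*)$, so $G=I$ and $W_nG_n\to U_*$. This contradicts $W_nG_n\notin B$.

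A run started in such a $V_n$ stays in $B$. By (1), almost surely its only accumulation point is $U_*$, so it converges to $U_*$.

**Necessity.** Let $U_*$ be stable. Every nearby $U_0$ satisfies $f(U_0)\ge\lim_t f(U_t)=f(U_*)$, so $U_*$ is a local minimum.

If $U_*$ is not a strict coordinate minimum, then for some pair the search from $U_*$ has a minimizer $W\ne U_*$. Start at $U_*$ and move to $W$ if that pair is drawn first. Afterwards choose $\theta=0$ whenever it is optimal. With probability at least $1/N$, the run either stays at $W$ forever or falls to a value below $f(W)\le f(U_*)$. In neither case can it converge to $U_*$, a contradiction. ∎

### Proof of Theorem 2

Let $g(\theta)=f(UG(i,j,\theta))$. Integrating the Lipschitz bound on $g'$ gives $g(\theta)\le g(0)+\theta g'(0)+L\theta^2/2$ for all real $\theta$. Taking $\theta=-g'(0)/L$ and using periodicity, we get $g(0)-\min_{[-\pi,\pi]}g\ge g'(0)^2/(2L)$. Summing over the pairs yields

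$$\|\nabla f(U)\|^2\le4L\,D(U).$$

Now apply Lemma 1, noting that $4N=2d(d-1)$. ∎

**Remark.** The appendix of Shalit and Chechik uses a variant that redraws the pair until it finds one that improves $f$. We let it stay put if there is none. Every positive summand of $D(U_t)$ is then chosen with probability at least $1/N$, so the equality in the proof of Lemma 1 becomes "$\le$". Everything above carries over, except the necessity of being a strict coordinate minimum, which used a move between tied points. Examples 1–3 apply to the variant too.

## Appendix B. Further counterexamples

Both examples use $r=\pi$.

**Example 2 (A differentiable $f$ with $\|\nabla f(U_t)\|\not\to0$).** We first work in the plane. Let $\psi$ be smooth and supported in the unit disc, with $|\psi|\le1$, $\psi(0,y)=0$ for all $y$, and $\partial_x\psi(0,0)=1$. For $n\ge1$ put $s_n=4^{-n}$ and $p_n=(2s_n,s_n)$. For $z=(x,y)$ define

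$$\varphi(z)=x^2-xy+y^2+\sum_{n\ge1}s_n^2\,\psi\Big(\frac{z-p_n}{s_n^2}\Big).$$

The $n$th bump is supported within distance $s_n^2\le s_n/4$ of $p_n$, so the supports have disjoint projections on each axis. The function $\varphi$ is smooth away from $0$ and is $O(|z|^2)$. It is therefore differentiable everywhere, and its gradient is bounded on $[-1,1]^2$.

On the line $x=2s_n$ all bumps vanish, and the unique minimizer is $p_n$. On the line $y=s_n$ the quadratic part is $\frac34s_n^2+(x-s_n/2)^2$. The bump is at least $-s_n^2$, and on its support $(x-s_n/2)^2>s_n^2$. So the unique minimizer on this line has $x=s_n/2=2s_{n+1}$. Random coordinate minimization started at $p_1$ thus visits every $p_n$ almost surely, and $\partial_x\varphi(p_n)=1+3s_n$.

To transfer this to $\mathcal O_4$, let $K$ be a Lipschitz constant of $\varphi$ on $[-1,1]^2$ for the maximum norm, and set

$$f(U)=\varphi(U_{12},U_{34})+(K+1)\,(1-U_{11}U_{22}+U_{12}U_{21}).$$

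At $U=G(1,2,\alpha)G(3,4,\beta)$ this equals $\varphi(\sin\alpha,\sin\beta)$. Rotating such a $U$ through $\theta$ in a pair $i\le2<j$ raises the second term by $(K+1)(1-\cos\theta)$. It multiplies each argument of $\varphi$ by $1$ or $\cos\theta$, so it lowers the first term by at most $K(1-\cos\theta)$. These four pairs therefore never move the iterate, while the pairs $(1,2)$ and $(3,4)$ perform coordinate minimization of $\varphi$ on $[-1,1]^2$.

Start with $(\sin\alpha,\sin\beta)=p_1$. At the iterates corresponding to $p_n$,

$$|\nabla_{12}f|=(1+3s_n)\sqrt{1-4s_n^2}\longrightarrow1 .$$

**Example 3 (The constant in Theorem 2 is optimal).** Let $\ell(U)=\sum_{i<j}U_{ij}$, so that $\ell(I)=0$ and $\nabla_{ij}\ell(I)=1$ for every pair. Fix $\varepsilon>0$. Choose a smooth $\chi:\mathcal O_d\to[0,1]$ that equals $1$ near $I$ and is supported where all $|\nabla_{ij}\ell|\le1+\varepsilon$.

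The function $f=\chi\cdot(1-\cos k\ell)$ has $f_{\min}=0$. Differentiating twice along the coordinate circles shows that it satisfies the hypothesis of Theorem 2 with $L=(1+\varepsilon)^2k^2+O(k)$. As $U_0\to I$ with $\ell(U_0)\ne0$,

$$\frac{\|\nabla f(U_0)\|^2}{f(U_0)}=2k^2\big(1+\cos k\ell(U_0)\big)\sum_{i<j}\big(\nabla_{ij}\ell(U_0)\big)^2\longrightarrow2d(d-1)k^2 .$$

Take $T=0$, then let $k\to\infty$ and $\varepsilon\to0$. No constant smaller than $2d(d-1)$ is valid for all $f$, $U_0$ and $T$. In particular, $d^2$ fails for $d\ge3$.
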